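# Decentralized Proximal Acceleration with Nonconvex Local Functions: The Optimal Number of Rounds on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized composite optimization when the average loss is $L$-smooth and $\mu$-strongly convex, while the local losses are only $M$-smooth and may be nonconvex. Known methods pay a network factor set by the spectral gap or the diameter, and known lower bounds are tight only on special graphs. We determine the communication complexity of first-order span methods on every connected graph, up to universal constants. It is $\Theta(D+K_*\sqrt{\kappa}\log(1/\epsilon))$, where $\kappa=L/\mu$, $D$ is the diameter, and $K_*$ is a radius defined from the graph, $M/L$ and $\kappa$. This radius is always $O(\log(2M/L)/\sqrt{1-\lambda_2(W)})$, and it can be polynomially smaller than both this quantity and $D$. Our method attains the bound with a gradient complexity within a factor $O(\log^*\kappa)$ of optimal. On trees it is optimal in both measures.

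## 1 Introduction

Consider $m$ agents, placed on the vertices of a connected undirected graph $G$, who jointly solve

$$\min_{x\in\mathbb R^d} h(x)=f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x). \tag{1}$$

Only agent $i$ can evaluate $\nabla f_i$. The convex regularizer $r$ is common to all agents and is accessed through its proximal map.

For convex local losses, methods that are optimal in terms of the local constants and the spectral gap are known [3, 4, 5]. The local constants can be much worse than those of $f$, and these results do not cover nonconvex $f_i$. Ye, Zhou, Luo and Zhang [1] addressed both issues with DAPG. This method and its successor ProxMudag [2] use $O(\sqrt\kappa\log\frac1\epsilon)$ gradients per agent, where $\kappa$ is the condition number of $f$. Their number of communication rounds, in the form given in [2], is

$$O\Big(\sqrt{\frac{\kappa}{1-\lambda_2(W)}}\,\log\frac{M\kappa}{L}\,\log\frac1\epsilon\Big), \tag{2}$$

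where $W$ is a gossip matrix. The factor $\log(M/L)$ is necessary on certain subdivided expanders [6]; see also [7]. Removing $\log\kappa$ is posed as a problem in [2, 7].

Even without $\log\kappa$, the bound (2) describes only the worst graph with a given spectral gap. The alternative bound $O(D\sqrt\kappa\log\frac1\epsilon)$, obtained by exact averaging [3], can also be far from the cost on the network at hand. Graph-dependent guarantees have been studied for a different problem, stochastic optimization with limited bandwidth [8].

Our contributions are the following.

1. We give a proximal method for the function class of [1] that needs $O(D+K_*\sqrt\kappa\log\frac1\epsilon)$ rounds. It does not wait for distant agents. They send forecasts of their gradients and correct them later.
2. We prove a matching lower bound for every connected graph, all $M\ge L\ge2\mu$, and all $\epsilon\le1/400$.
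3. We quantify the gradient cost. The optimal number of rounds is attained with $O(\log^*\kappa)$ times the optimal number of gradients. The optimal order of gradients is attained with a round overhead of at most any fixed iterate of $\log\kappa$. On trees neither overhead occurs, and each message is a single vector.

We use several existing ideas. Multi-consensus with gradient tracking comes from [1, 2]. Weighted sequence norms and positivity arguments follow [11, 14]. Kluger, Attia and Koren [9] extrapolate query points to absorb a one-step delay. Correcting an earlier gradient estimate is the principle of optimistic and reflected methods [12]. Momentum on several time scales appears in [13], and the sliding method of [10] treats a possibly nonconvex summand on a slower time scale. Our hard instances descend from the split quadratics of [3, 15, 17]. Approximating the averaging projection by local operators is a theme of [16].

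## 2 Problem Set-up

### 2.1 Function Properties

The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. Each $\nabla f_i$ is $M$-Lipschitz with $M\ge L$; this is the form of local smoothness used in the proofs of [1]. The function $r$ is proper, closed and convex. We assume $m\ge2$ and $\kappa=L/\mu\ge2$.

All agents start from $x_0\in\operatorname{dom}r$. Let $x^*$ minimize $h$. A point $x$ is an *$\epsilon$-solution* if $h(x)-h(x^*)\le\epsilon\,(h(x_0)-h(x^*))$.

Put $\lg x=\max\{1,\log_2x\}$. Let $\lg^{(N)}$ be its $N$-th iterate, with $\lg^{(0)}x=x$, and let $\log^*\kappa$ be the least $N$ with $\lg^{(N)}\kappa=1$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide only universal constants.

### 2.2 Communication Model

We use the first-order span model of [3, 7], with proximal steps added. Each agent stores vectors, initially only $x_0$. Between rounds, agent $i$ may form linear combinations of stored vectors and apply $\nabla f_i$ or

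$$\operatorname{prox}_{\eta r}(v)=\arg\min_x\Big\{r(x)+\frac1{2\eta}\|x-v\|^2\Big\}$$

to them, any finite number of times. In one round it may send any of its stored vectors to its neighbors. The graph and $M,L,\mu$ are known.

Let $Q_*(\epsilon)$ be the least number of rounds in which such a method gives every agent an $\epsilon$-solution, for all instances on $G$ in all dimensions. We write $\operatorname{dist}$ for graph distance and $D$ for the diameter.

### 2.3 Communication Plans

Let $p$ be a probability vector on the agents, and call the agents with $p_j>0$ *hubs*. For an array $\mathbf v$ with one row $v_j$ per hub, set

$$\bar v=\sum_jp_jv_j,\qquad \operatorname{dev}(\mathbf v)^2=\sum_jp_j\|v_j-\bar v\|^2 .$$

Put $\Phi(\tau)=\tau^2e^{\tau/\sqrt\kappa}$.

**Definition 1.** A *plan* of integer radius $K\ge1$ consists of $p$, a real matrix $P$ indexed by the hubs, and a map $\pi$ from agents to hubs, with the following properties.

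- **(P1)** $P_{jj'}=0$ if $\operatorname{dist}(j,j')>K$. Moreover $P\mathbf1=\mathbf1$, $p^\top P=p^\top$, and $\operatorname{dev}(P\mathbf v)\le\frac{L}{2M}\operatorname{dev}(\mathbf v)$ for all $\mathbf v$.
- **(P2)** $|\pi^{-1}(j)|\le512\,mp_j$ for every hub $j$.
- **(P3)** The delays $\tau_i=\lfloor\operatorname{dist}(i,\pi(i))/K\rfloor$ satisfy $\frac1m\sum_i\Phi(\tau_i)\le L/M$.

We denote by $K_*=K_*(G,M/L,\kappa)$ the least radius of a plan.

In words, the hubs can average quickly, no hub is overloaded, and few agents are far from their hub. With a single hub, (P1) and (P2) hold automatically.

As in [1], a gossip matrix $W$ is symmetric and supported on the edges and the diagonal, with $0\preceq W\preceq I$ and $\ker(I-W)=\operatorname{span}(\mathbf1)$.

**Proposition 1.** *We have $K_*\le D$. For every gossip matrix $W$ there is a plan of radius $O\big(\log(2M/L)/\sqrt{1-\lambda_2(W)}\big)$ in which $p$ is uniform, $\pi$ is the identity, and $P$ is a polynomial in $W$.*

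We call the latter the *gossip plan*.

## 3 Accelerated Proximal Gradient Descent with Forecasts

Fix a plan of radius $K$ and an integer $N\ge1$. The integer $N$ trades gradients against rounds.

**Momentum.** Define $\alpha=1/(8\sqrt\kappa)$, $k_i=2\tau_i+1$, $\sigma_i=e^{\alpha k_i}$, and

$$c_1=512L,\qquad c_k=\frac{512M}{m}\sum_{i:\,k_i=k}k_i\sigma_i^3\quad(k\ge2),\qquad \eta=\Big(\sum_kc_k\Big)^{-1}.$$

We have $\sigma_i^4\le2e^{\tau_i/\sqrt\kappa}$, and $k_i\le3\tau_i$ when $\tau_i\ge1$. Hence (P3) gives

$$\frac1m\sum_ik_i^2\sigma_i^4\le20,\qquad L\le\frac1\eta\le\sum_kkc_k\lesssim L. \tag{3}$$

**Mixing.** Let $b=\lceil\max\{2M/L,\lg^{(N-1)}\kappa\}\rceil$ and $\rho=b^{-J}$, where $J$ is a sufficiently large universal constant. Put $\operatorname{Mix}=P^n$ with $n=\lceil J\log b/\log(2M/L)\rceil$. This operation takes at most $nK$ rounds, preserves averages, and contracts $\operatorname{dev}$ by the factor $\rho$.

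**Reports.** Let $a_0=1$ and $a_{\ell+1}=\min\{b^{a_\ell},\lceil\log_b\kappa\rceil\}$. Stop at the first index $g$ with $a_g=\lceil\log_b\kappa\rceil$. By induction, term $\ell$ of the untruncated recursion is at least $\lg^{(N-\ell)}\kappa$ for $1\le\ell\le N$. Its term $N$ is therefore at least $\kappa$, so $g\le N-1$.

For $0\le\ell\le g$ put

$$q_{i\ell}=\tau_i+a_\ell,\qquad k_{i\ell}=2\tau_i+a_\ell,\qquad l_{i\ell}=k_{i\ell}+a_\ell-1 .$$

Note that $k_{i0}=l_{i0}=k_i$.

The hubs hold iterates $\mathbf x_t$ and refined copies $\mathbf x_t^{[a]}=\operatorname{Mix}^{a-1}(\mathbf x_t)$ for $1\le a\le a_g$. For $t\le0$ all rows equal $x_0$. Agent $i$, with hub $j=\pi(i)$, computes forecast and hindsight gradients

$$F^i_{\ell,t}=\nabla f_i\big(2x_{t-k_{i\ell},\,j}-x_{t-2k_{i\ell},\,j}\big),\qquad B^i_{\ell,t}=\nabla f_i\big(x^{[a_\ell]}_{t,j}\big).$$

With the conventions $F^i_{g+1,t}=0$ and $B^i_{-1,t}=F^i_{0,t}$, its reports are

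$$R^i_{\ell,t}=F^i_{\ell,t}-F^i_{\ell+1,t}+B^i_{\ell,\,t-l_{i\ell}}-B^i_{\ell-1,\,t-l_{i\ell}},\qquad 0\le\ell\le g. \tag{4}$$

Let $\iota_i(v)$ be the array with $v/(mp_{\pi(i)})$ in row $\pi(i)$ and zeros elsewhere.

> **Algorithm 1**
>
> **Input:** a plan, $N$, $x_0$, and an array $\mathbf s_0$ with $\bar s_0=\nabla f(x_0)$.
>
> **For** $t=1,\dots,T$:
>
> 1. $\mathbf s_t=\operatorname{Mix}(\mathbf s_{t-1})+\sum_{i,\ell}\operatorname{Mix}^{q_{i\ell}}\big(\iota_i(R^i_{\ell,t}-R^i_{\ell,t-1})\big)$
> 2. $\mathbf v_t=\mathbf x_{t-1}+\eta\sum_kc_ke^{-\alpha k}(\mathbf x_{t-k}-\mathbf x_{t-k-1})-\eta\mathbf s_t$
> 3. $\mathbf x_t=\operatorname{Mix}(\operatorname{prox}_{\eta r}(\mathbf v_t))$, with the proximal map applied to each row
>
> **Output:** $\bar x_T$.

**Implementation.** Each iteration begins with $2K$ routing rounds. During them, iterates and refined copies travel from hubs to agents along shortest paths, and reports travel back. Messages still in transit resume in the next iteration. A round trip for agent $i$ has fewer than $2K(\tau_i+1)$ edges.

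At the end of iteration $t$, one call to Mix produces $\mathbf x_t$ and, in parallel, refines the preceding $a_g-1$ iterates. Thus $\mathbf x_t^{[a]}$ exists after iteration $t+a-1$. It follows that $R^i_{\ell,t}-R^i_{\ell,t-1}$ uses only data from iterations up to $t-k_{i\ell}$. This difference is zero if $t\le k_{i\ell}$. Otherwise it reaches the hub by the routing phase of iteration

$$t-k_{i\ell}+\tau_i+1=t-q_{i\ell}+1.$$

In that iteration the hub adds it to a buffer for time $t$. All buffers and the tracker $\mathbf s$ are mixed in parallel, once per iteration, which realizes step 1.

An iteration therefore uses $2K$ routing rounds and two calls to Mix. Its cost is

$$2g+2\le2N\ \text{ new gradients per agent},\qquad O\Big(K\Big(1+\frac{\lg^{(N)}\kappa}{\log(2M/L)}\Big)\Big)\ \text{ rounds}. \tag{5}$$

### 3.1 Sketch of the Main Proof Techniques

A forecast made $k$ steps ahead has an error controlled by differences between steps that are $k$ iterations apart. The error is subtracted $k$ iterations later, so its net effect on the objective is quadratic in those differences. Momentum with lag $k$ dissipates the same quadratic quantity. Agent $i$ thus needs momentum weight about $Mk_i/m$ at lag $k_i$. Condition (P3) keeps the total inertia $\sum_kkc_k$ of order $L$, which preserves acceleration. The argument never uses convexity of $f_i$.

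The levels $\ell$ control disagreement between hubs. A report of level $\ell$ carries a factor polynomial in $a_{\ell+1}\le b^{a_\ell}$, but it is mixed at least $a_\ell$ times before use.

For the lower bound, we show by duality that a plan of radius $K$ can fail to exist in only two ways. Each failure yields a hard quadratic instance.

### 3.2 Complexity Analysis

Fix $T\ge1$ and $0<\gamma\le\alpha/2$. Let $\mathcal H$ be the Hilbert space of sequences $(y_t)_{-\infty<t\le T}$ in $\mathbb R^d$ with inner product $\sum_te^{2\gamma t}\langle y_t,y'_t\rangle$. Norms of sequences refer to $\mathcal H$.

The shift $(Sy)_t=y_{t-1}$ has norm at most $e^\gamma$, so $Z=e^{-\alpha}S$ has norm at most $e^{-\alpha/2}$. Define

$$|y|_k^2=\langle(I-Z^k)y,y\rangle,\qquad \mathcal A=\sum_kc_k(I-Z^k),\qquad \|y\|_{\mathcal A}^2=\langle\mathcal Ay,y\rangle=\sum_kc_k|y|_k^2 .$$

We track the sequences

$$\Delta_t=\bar x_t-\bar x_{t-1},\qquad e_t=\bar s_t-\nabla f(\bar x_t),\qquad H_t=h(\bar x_t)-h(x^*),$$

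with $e_t=0$ for $t\le0$. We also put

$$X^2=\sum_{t=1}^Te^{2\gamma t}\operatorname{dev}(\mathbf v_t)^2,\qquad \zeta=\operatorname{dev}(\mathbf s_0)/\sqrt L .$$

The first two lemmas bound the consensus error and the gradient error. Their constants do not depend on $J$, $\gamma$ or $T$.

**Lemma 1.** *If $J$ exceeds a universal constant, then $\sqrt L\,X\lesssim2^{-J}(\|\Delta\|_{\mathcal A}+\zeta)$.*

**Lemma 2.** *If $J$ exceeds a universal constant, then $|\langle e,y\rangle|\le\frac14(\|\Delta\|_{\mathcal A}+\zeta)\|y\|_{\mathcal A}$ for all $y\in\mathcal H$.*

Together they give the accelerated rate.

**Lemma 3.** *There are universal constants $J$ and $\theta\in(0,\frac12]$ such that, for $\gamma=\theta\alpha$,*

$$e^{2\gamma T}H_T+\tfrac14\|\Delta\|_{\mathcal A}^2\le3H_0+\zeta^2 .$$

We next describe the two obstructions to a plan.

For $K\ge0$, a *$K$-separated system* is a family of vectors $u_i,w_i$, $1\le i\le m$, in a Euclidean space such that

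$$\|u_i\|,\|w_i\|\le M/L,\qquad \|\bar u\|,\|\bar w\|\le1,\qquad \langle\bar u,\bar w\rangle\ge\tfrac1{32},$$

and $\langle u_i,w_j\rangle=0$ whenever $\operatorname{dist}(i,j)\le K$. Here $\bar u$ and $\bar w$ are uniform averages.

For $K\ge1$, a set $U$ of agents is *$K$-remote* if

$$|U|\ge\frac m{32},\qquad \frac1m\sum_i\Phi\big(\lfloor\operatorname{dist}(i,U)/K\rfloor\big)\ge\frac L{2M}.$$

**Lemma 4.** *If no plan of radius $K\ge1$ exists, then there is a $K$-separated system or a $K$-remote set.*

**Lemma 5.** *Let $\epsilon\le1/400$. Then $Q_*(\epsilon)\ge D$. If there is a $K$-separated system or a $K$-remote set, then also $Q_*(\epsilon)\gtrsim(K+1)\sqrt\kappa\log\frac1\epsilon$.*

**Theorem 1 (Main Theorem).** *Let $G$ be any connected graph, let the assumptions of Section 2.1 hold, and let $0<\epsilon\le1/400$.*

*(a) For every plan and every $N\ge1$, Algorithm 1 satisfies*

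$$h(\bar x_T)-h(x^*)+L\operatorname{dev}(\mathbf x_T)^2\lesssim e^{-cT/\sqrt\kappa}\Big(h(x_0)-h(x^*)+\frac{\operatorname{dev}(\mathbf s_0)^2}{L}\Big), \tag{6}$$

*where $c>0$ is universal. With a plan of radius $K_*$, all agents obtain an $\epsilon$-solution using $O(N\sqrt\kappa\log\frac1\epsilon)$ gradients each and*

$$O\Big(D+K_*\Big(1+\frac{\lg^{(N)}\kappa}{\log(2M/L)}\Big)\sqrt\kappa\log\frac1\epsilon\Big)\quad\text{rounds}.$$

*(b) The communication complexity of Problem (1) on $G$ is*

$$Q_*(\epsilon)=\Theta\Big(D+K_*\sqrt\kappa\log\frac1\epsilon\Big).$$

*It is attained with $N=\log^*\kappa$. The lower bound already holds for quadratic $f_i$ and $r=0$.*

*Proof.* Lemma 3 bounds $H_T$ and $\|\Delta\|_{\mathcal A}$. Since the proximal map is nonexpansive, $\operatorname{dev}(\mathbf x_T)\le e^{-\gamma T}X$. Lemma 1 then gives (6).

Compute and distribute $\nabla f(x_0)$ along a breadth-first tree, so that $\operatorname{dev}(\mathbf s_0)=0$. Do the same for $\bar x_T$ at the end. These steps take at most $4D$ rounds. Taking $T=O(\sqrt\kappa\log\frac1\epsilon)$ and using (5) proves (a) and the upper bound in (b).

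If $K_*\ge2$, apply Lemmas 4 and 5 with $K=K_*-1$. If $K_*=1$, split the agents into two sets of size at least $m/3$. Their indicator functions form a $0$-separated system, so Lemma 5 applies again. ∎

**Remark 1.** With the gossip plan, take the rows of $\mathbf s_0$ to be $\nabla f_i(x_0)$. No routing or exact averaging is needed, and the only global network information used is $\lambda_2(W)$. As in [1], (6) then controls the averaged iterate and the consensus error. Reducing its right side by the factor $\epsilon$ takes

$$O\Big(\sqrt{\frac\kappa{1-\lambda_2(W)}}\Big(\log\frac{2M}L+\lg^{(N)}\kappa\Big)\log\frac1\epsilon\Big)$$

rounds. Already $N=2$ improves (2) while keeping the optimal order of gradients [17]. The choice $N=\log^*\kappa$ removes $\log\kappa$ from the round count entirely.

**Remark 2.** Theorem 1 counts rounds, and a message may hold several vectors. With the gossip plan it holds $O(a_g)$ vectors. Since $a_g\log b\lesssim\log(M\kappa/L)$, the total number of vectors sent over an edge is still bounded by (2). General plans may need longer messages.

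## 4 Examples

**One hub.** Here Mix is the identity and costs nothing, so we take $N=1$. The hub computes $x_t$ at time $2Kt$ and needs only $s_t=\frac1m\sum_iR^i_{0,t}$.

An agent at depth $n$ of a breadth-first tree receives $x_{t-k_i}$ at time $2K(t-k_i)+n\le2Kt-n$. At time $2Kt-n$ it sends its parent the sum of its own report and its children's sums. The method thus uses $O(\sqrt\kappa\log\frac1\epsilon)$ gradients per agent and $O(D+K\sqrt\kappa\log\frac1\epsilon)$ rounds, with one vector per message.

**Trees.** Let $o$ be a centroid of a tree, and let

$$K_o=\min\Big\{K\ge1:\ \frac1m\sum_i\Phi\big(\lfloor\operatorname{dist}(i,o)/K\rfloor\big)\le\frac LM\Big\}.$$

Then $Q_*(\epsilon)=\Theta(D+K_o\sqrt\kappa\log\frac1\epsilon)$, so the one-hub method is optimal in both gradients and rounds.

To see the lower bound, group the components of $G-o$ into two sets of at most $2m/3$ vertices each. If $K_o\ge2$, one of these sets contributes more than $L/(2M)$ to the displayed average at $K=K_o-1$. Its complement is $K$-remote, and Lemma 5 applies. If $K_o=1$, use Theorem 1(b).

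**A polynomial gain.** Attach a path of $n=\lfloor m^{1/3}\rfloor$ vertices to a clique on $m-n$ vertices. Let $M=L$ and $\kappa\ge n^2$. One hub at the attachment vertex satisfies (P3) with $K=2$, so $O(\sqrt\kappa\log\frac1\epsilon)$ rounds suffice.

On the other hand, $D\ge n$. Let $y$ equal $0$ on the clique and $1,\dots,n$ along the path. Every gossip matrix satisfies $y^\top(I-W)y\le n$, while $\|y-\bar y\mathbf1\|^2\ge n^3/3-n$. Hence $1-\lambda_2(W)=O(n^{-2})$. Both (2) and exact averaging lose a factor $\Omega(m^{1/3})$, whatever gossip weights are used.

**Unequal smoothness.** Suppose $\nabla f_i$ is $M_i$-Lipschitz. Assume that the $M_i$ are proportional to positive integers $n_i$, that their mean $\bar M$ is at least $L$, and that none exceeds half of their sum. Replace agent $i$ by $n_i$ copies at mutual distance zero, each holding $(\bar M/M_i)f_i$.

Theorem 1 then holds for this class, with $M=\bar M$ and with $K_*$ computed on the copies. Indeed, the proofs allow zero distances, and copies of one agent have the same confining subspaces in Appendix C.5. For the case $K_*=1$, the original agents can be split into two groups that each carry at least a third of the copies.

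## 5 Conclusion

We determined the number of rounds needed for Problem (1) on every graph, under global strong convexity and without local convexity. Three questions remain. On general graphs we do not know whether the factor $\log^*\kappa$ in the gradient count can be removed while the rounds stay optimal. We do not know whether single-vector messages always suffice. Finally, our lower bound concerns span methods in high dimension, and we have not extended it to arbitrary algorithms.

## A Proof of Proposition 1

Take $p$ uniform and $\pi$ the identity. Then (P2) and (P3) hold. The matrix $P=\frac1m\mathbf1\mathbf1^\top$ gives radius $D$.

Write $\lambda_2=\lambda_2(W)$. If $\lambda_2=0$, take $P=W$. Otherwise use Chebyshev acceleration as in [3], with $P=T_K(W/\lambda_2)/T_K(1/\lambda_2)$ for the Chebyshev polynomial $T_K$. On $\mathbf1^\perp$ its norm is at most $1/T_K(1/\lambda_2)\le2(1+\sqrt{1-\lambda_2})^{-K}$. This is at most $L/(2M)$ for a $K$ of the stated order. ∎

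## B Collection of Lemmas

**Lemma 6.** *For $y\in\mathcal H$ and $k\ge1$:*

1. *$\|y\|^2\le\frac4\alpha|y|_1^2$. In particular $\|y\|\lesssim b^{a_g}|y|_1$.*
2. *Both $\|(I-S^k)y\|$ and $\|(I-S^k)^*y\|$ are at most $\min\{4e^{\alpha k}|y|_k,\ 5ke^{\gamma k}|y|_1\}$.*
3. *$\|(I-S^k)^2\bar x\|\le\min\{4ke^{2\alpha k}|\Delta|_k,\ 5k^2e^{\alpha k}|\Delta|_1\}$.*

*Proof.* The bound on $\|Z\|$ gives $|y|_k^2\ge(1-e^{-\alpha k/2})\|y\|^2$. Together with $b^{a_g}\ge\kappa$, this proves part 1.

Since $Z^k$ is a contraction, expanding the square gives $\|(I-Z^k)y\|^2\le2|y|_k^2$, and likewise for the adjoint. Now

$$I-S^k=e^{\alpha k}\big[(I-Z^k)-(1-e^{-\alpha k})I\big],\qquad 1-e^{-\alpha k}\le2\sqrt{1-e^{-\alpha k/2}} .$$

This proves the first bound in part 2. For the second, write $I-S^k=(\sum_{n=0}^{k-1}S^n)(I-S)$. The factors commute, and the sum has norm at most $ke^{\gamma k}$.

Part 3 follows from part 2 and $(I-S^k)^2\bar x=(\sum_{n=0}^{k-1}S^n)(I-S^k)\Delta$. ∎

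Because $a_g\le\lceil\log_2\kappa\rceil\le2\sqrt\kappa$, we have

$$e^{\alpha a_g}\le2,\qquad e^{\alpha k_{i\ell}}\le2\sigma_i,\qquad \|S^n\|\le2\sigma_i\quad(0\le n\le2k_{ig}). \tag{7}$$

Define the sequences $G^i_t=\nabla f_i(\bar x_t)$ and $\hat F^i_t=\nabla f_i(2\bar x_{t-k_i}-\bar x_{t-2k_i})$. Define also the numbers

$$\delta_{i,a}=\big\|(x^{[a]}_{t,\pi(i)}-\bar x_t)_t\big\|,\qquad \delta_i=\sum_{a=1}^{a_g}b^a\delta_{i,a}.$$

**Lemma 7.** *For $J\ge2$ we have $(\frac1m\sum_i\delta_i^2)^{1/2}\lesssim b\rho X$. For $0\le\ell\le g$,*

$$\|B^i_\ell-G^i\|\le M\delta_{i,a_\ell},\qquad \|F^i_0-\hat F^i\|\lesssim M\sigma_i\delta_i,$$

$$\|F^i_\ell-G^i\|\lesssim M\sigma_i\big(k_{i\ell}^2|\Delta|_1+\delta_i\big),\qquad \|(I-S)F^i_g\|\lesssim M\sigma_i\big(b^{a_g}|\Delta|_1+\delta_i\big).$$

*Proof.* Applying one nonexpansive map to all rows does not increase $\operatorname{dev}$. Hence $\operatorname{dev}(\mathbf x_t^{[a]})\le\rho^a\operatorname{dev}(\mathbf v_t)$ for $t\ge1$. By (P2), $\frac1m\sum_i\delta_{i,a}^2\le512\rho^{2a}X^2$. Minkowski's inequality and a geometric sum give the first claim.

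The bound for $B^i_\ell$ is Lipschitz continuity. For $k=k_{i\ell}$, the sequence of query points of $F^i_\ell$ differs from

$$(2S^k-S^{2k})\bar x=\bar x-(I-S^k)^2\bar x$$

by at most $6\sigma_i\delta_{i,1}$ in norm, by (7). With Lemma 6(3), this gives the next two bounds.

The successive differences of these query points have norm $O(\sigma_i(\|\Delta\|+\delta_i))$. Lemma 6(1) gives the last bound. ∎

**Lemma 8.** *Let $\omega=-\mathcal A\Delta-e$. For $1\le t\le T$ and all $x$,*

$$h(x)\ge h(\bar x_t)+\langle\omega_t,x-\bar x_t\rangle-\operatorname{dev}(\mathbf v_t)^2/\eta .$$

*Proof.* Put $y_j=\operatorname{prox}_{\eta r}(v_{t,j})$ and $\xi_j=(v_{t,j}-y_j)/\eta\in\partial r(y_j)$. Then $\bar y=\bar x_t$. Averaging the subgradient inequalities and using Jensen's inequality gives

$$r(x)\ge r(\bar x_t)+\langle\bar\xi,x-\bar x_t\rangle-\sum_jp_j\langle\xi_j-\bar\xi,\,y_j-\bar y\rangle .$$

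Both $\operatorname{prox}_{\eta r}$ and $I-\operatorname{prox}_{\eta r}$ are nonexpansive, so the last sum is at most $\operatorname{dev}(\mathbf v_t)^2/\eta$.

Averaging step 2 of Algorithm 1 gives $\bar\xi=-(\mathcal A\Delta)_t-\bar s_t$. It remains to add the gradient inequality for the convex function $f$ at $\bar x_t$. ∎

The hard instances have $r=0$ and start at $0$. Their variables are square-summable pairs $(x,y)=(x_n,y_n)_{n\in\mathbb Z}$, with $x_n$ scalar and $y_n$ in a fixed Euclidean space. Call a family of subspaces $E_{i,t}$, $t\ge0$, *confining* if:

- $\nabla f_i(E_{i,t})\subseteq E_{i,t}$;
- $E_{j,t}\subseteq E_{i,t+1}$ whenever $\operatorname{dist}(i,j)\le1$;
- each $E_{i,t}$ is preserved by setting any collection of blocks $(x_n,y_n)$ to zero.

For $\beta>0$ let $\chi_n=e^{-\beta|n|}$. Direct summation gives $\sum_n\chi_n\chi_{n+1}=\|\chi\|^2/\cosh\beta$. Since $1-1/\cosh\beta\le\beta^2/2$, the triangle inequality yields

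$$\sum_n(\chi_n-\chi_{n+k})^2\le\beta^2k^2\|\chi\|^2 . \tag{8}$$

**Lemma 9.** *Consider such an instance satisfying the smoothness and convexity assumptions of Section 2.1. Suppose its minimizer has $x=\chi$, and $f(0)-\min f\le5\mu\|\chi\|^2$. Let $\epsilon\le1/400$ and $Q=Q_*(\epsilon)$. If a confining family has $x_n=0$ for all $n\ge n_1\ge0$ on every $E_{i,Q}$, then $\beta n_1\ge\frac14\log\frac1\epsilon$.*

*Proof.* Restrict the instance to the blocks $|n|\le n_0$. This gives a finite-dimensional instance with the same constants. By induction, after $t$ rounds agent $i$ holds only vectors in $E_{i,t}$.

By strong convexity, every point of $E_{i,Q}$ satisfies

$$f-\min f\ge\frac\mu2\sum_{n\ge n_1}\chi_n^2\ge\frac\mu4e^{-2\beta n_1}\|\chi\|^2 .$$

The restricted minimum values tend to $\min f$ as $n_0\to\infty$. Since $Q$ rounds solve every restriction, $20\epsilon\ge e^{-2\beta n_1}$. Finally, $20\epsilon\le\sqrt\epsilon$. ∎

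## C Proof of Core Lemmas

### C.1 Proof of Lemma 1

Fix $i$ and $\ell$, and put $q=q_{i\ell}$. Then $\sigma_i\le b^q$ and $k_i\le k_{i\ell}\le b^q$. If $\ell<g$, then $k_{i,\ell+1}\le2b^q$. If $\ell=g$, then $b^{a_g}\le b^q$.

In each difference in (4), add and subtract $G^i$. For the unpaired term $F^i_g$, use the last bound of Lemma 7. With (7) and the other bounds of Lemma 7, this gives

$$\|(I-S)R^i_\ell\|\lesssim Mb^{4q}\big(|\Delta|_1+\delta_i\big). \tag{9}$$

For any vectors $y_i$, Cauchy–Schwarz and (P2) give

$$\operatorname{dev}\Big(\sum_i\iota_i(y_i)\Big)^2\le\frac{512}m\sum_i\|y_i\|^2 .$$

Group the sum in step 1 of Algorithm 1 by the value of $q_{i\ell}$. Each agent occurs at most once in each group. Let $X_s^2=\sum_{t=1}^Te^{2\gamma t}\operatorname{dev}(\mathbf s_t)^2$. By (9) and Lemma 7,

$$X_s\le\rho e^\gamma\big(X_s+\operatorname{dev}(\mathbf s_0)\big)+O(M)\sum_{q\ge1}(\rho b^4)^q\big(|\Delta|_1+X\big).$$

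For $J\ge5$ it follows that $X_s\lesssim\rho\operatorname{dev}(\mathbf s_0)+M\rho b^4(|\Delta|_1+X)$.

In step 2, use $\operatorname{dev}(\mathbf x_t)\le\rho\operatorname{dev}(\mathbf v_t)$, $\eta\sum_kc_k=1$ and $\gamma(k+1)\le\alpha k$. These give $X\le4\rho X+\eta X_s$. Since $\eta\le1/L$ and $M/L\le b$,

$$X\lesssim\rho b^5\big(X+|\Delta|_1+\operatorname{dev}(\mathbf s_0)/L\big).$$

Now $\rho b^5\le2^{5-J}$, so for large $J$ the term $X$ on the right can be absorbed. Finally, $\sqrt L|\Delta|_1\le\|\Delta\|_{\mathcal A}$. ∎

### C.2 Proof of Lemma 2

For $t\le0$ we have $\sum_\ell R^i_{\ell,t}=\nabla f_i(x_0)$. Mixing preserves averages, so

$$e=\frac1m\sum_i\Big(\sum_\ell R^i_\ell-G^i\Big).$$

Put $E^i_\ell=B^i_\ell-G^i$. Telescoping (4) gives

$$\begin{aligned}\sum_\ell R^i_\ell-G^i={}&(I-S^{k_i})(\hat F^i-G^i)+(I-S^{k_i})(F^i_0-\hat F^i)\\&+\sum_{\ell=0}^{g-1}\big(I-S^{l_{i,\ell+1}-l_{i\ell}}\big)S^{l_{i\ell}}E^i_\ell+S^{l_{ig}}E^i_g .\end{aligned} \tag{10}$$

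*The first term.* If $\tau_i\ge1$, parts 2 and 3 of Lemma 6 give

$$\big|\langle\hat F^i-G^i,(I-S^{k_i})^*y\rangle\big|\le16Mk_i\sigma_i^3|\Delta|_{k_i}|y|_{k_i}.$$

We treat the agents with $\tau_i=0$ together, since their $\hat F^i$ use the same query points. By (P3), at most $mL/M$ agents have $\tau_i\ge1$. Therefore

$$\frac1m\sum_{\tau_i=0}f_i=f-\frac1m\sum_{\tau_i\ge1}f_i$$

has a $2L$-Lipschitz gradient. The joint contribution of these agents to $|\langle e,y\rangle|$ is at most $32e^{3\alpha}L|\Delta|_1|y|_1\le64L|\Delta|_1|y|_1$.

In total, the first term of (10) contributes at most

$$\frac18\sum_kc_k|\Delta|_k|y|_k\le\frac18\|\Delta\|_{\mathcal A}\|y\|_{\mathcal A}.$$

*The other terms.* Pair each with $y$ and apply Lemmas 6 and 7 and (7).

- The second term gives $O(Mk_i\sigma_i^2\delta_i|y|_1)$.
- Since $l_{i,\ell+1}-l_{i\ell}\le2\min\{b^{a_\ell},a_g\}$, term $\ell$ of the sum gives $O(M\sigma_ib^{a_\ell}\delta_{i,a_\ell}|y|_1)$.
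- The last term gives $O(M\sigma_ib^{a_g}\delta_{i,a_g}|y|_1)$.

By the definition of $\delta_i$, these add up to $O(Mk_i\sigma_i^2\delta_i|y|_1)$. Average over $i$, using Cauchy–Schwarz, (3) and Lemma 7. The result is $O(Mb\rho X|y|_1)$, which is $O(\sqrt LX\|y\|_{\mathcal A})$ because $Mb\rho\le L$. By Lemma 1, it is at most $\frac18(\|\Delta\|_{\mathcal A}+\zeta)\|y\|_{\mathcal A}$ for large $J$. ∎

### C.3 Proof of Lemma 3

Let $z_t=\bar x_t-x^*$ for all $t\le T$, so that $(I-S)z=\Delta$. Write $V=\|\Delta\|_{\mathcal A}$ and $Y^2=\alpha\mu\|z\|^2$. By Lemma 1 and (3), we can fix a universal $J$ for which Lemma 2 holds and $X^2/\eta\le\frac1{32}(V^2+\zeta^2)$.

Apply Lemma 8 at $x=\bar x_{t-1}$ with weight $e^{2\gamma t}$, and at $x=x^*$ with weight $4\gamma e^{2\gamma t}$. Since $\omega_t=0$ for $t\le0$, summing gives

$$\sum_{t=1}^Te^{2\gamma t}\big((1+4\gamma)H_t-H_{t-1}\big)\le-\langle\mathcal A\Delta+e,\ \Delta+4\gamma z\rangle+\frac{2X^2}\eta . \tag{11}$$

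We have $e^{2\gamma}\le1+3\gamma$, $\gamma\sum_{t\le0}e^{2\gamma t}\le1$, and $H_t\ge\frac\mu2\|z_t\|^2$. So the left side of (11) is at least

$$e^{2\gamma T}H_T-3H_0+\gamma\sum_{t\le T}e^{2\gamma t}H_t\ \ge\ e^{2\gamma T}H_T-3H_0+\frac\theta2Y^2 .$$

By Lemma 2, the terms on the right of (11) that do not contain $z$ total at most

$$-V^2+\tfrac14(V+\zeta)V+\tfrac1{16}(V^2+\zeta^2)\le-\tfrac12V^2+\tfrac14\zeta^2 .$$

Cauchy–Schwarz for the symmetric part of $\mathcal A$ gives $|\langle\mathcal A\Delta,z\rangle+\langle\mathcal Az,\Delta\rangle|\le2V\|z\|_{\mathcal A}$. Hence the terms containing $z$ total at most

$$4\gamma\big[(3V+\zeta)\|z\|_{\mathcal A}+\|\mathcal Az\|\,\|\Delta\|\big]. \tag{12}$$

Lemma 6(1) gives $\|\Delta\|\lesssim V/\sqrt{\alpha L}$. Since $\mu=64\alpha^2L$, we also have $\alpha\|z\|\lesssim Y/\sqrt{\alpha L}$. Moreover,

$$\|(I-Z^k)z\|\le k\|(I-Z)z\|\le k(\|\Delta\|+\alpha\|z\|).$$

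With (3), these bounds imply

$$\|\mathcal Az\|\lesssim\sqrt{L/\alpha}\,(V+Y),\qquad \|z\|_{\mathcal A}^2\le\|\mathcal Az\|\|z\|\lesssim(V+Y)^2/\alpha^2 .$$

Thus (12) is at most $C\theta(V+\zeta)(V+Y)$, where $C$ is universal and independent of $\theta$. By Young's inequality this is at most

$$\frac\theta2Y^2+\Big(C+\frac{C^2}2\Big)\theta(V+\zeta)^2 .$$

For a small universal $\theta$, the second summand is at most $\frac14(V^2+\zeta^2)$. Substituting in (11) proves the lemma. ∎

### C.4 Proof of Lemma 4

Put $\varrho=L/M$ and $c=1/16$. Assume that there is no $K$-separated system. We construct a $K$-remote set.

*Step 1: minimax.* Consider families $(u_i,w_i)$ with $\langle u_i,w_j\rangle=0$ whenever $\operatorname{dist}(i,j)\le K$. Their Gram matrices of trace one form a nonempty compact convex set. For a probability vector $\nu$, define

$$\Psi=2\langle\bar u,\bar w\rangle-c\Big[\|\bar u\|^2+\|\bar w\|^2+\varrho^2\sum_i\Big(\nu_i+\frac1m\Big)\big(\|u_i\|^2+\|w_i\|^2\big)\Big].$$

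This expression is linear in the Gram matrix and affine in $\nu$.

Suppose some nonzero family had $\Psi\ge0$ for all $\nu$. Rescale it so that the maximum of the bracket over $\nu$ is one. It would then be a $K$-separated system, contrary to assumption. By the minimax theorem, there is therefore one $\nu$ with $\Psi\le0$ for all families.

*Step 2: a local matrix.* Let

$$\Pi=\operatorname{diag}(\nu_i+1/m),\qquad \mathbf e=\mathbf1/m,\qquad \Sigma=\mathbf e\mathbf e^\top+\varrho^2\Pi .$$

Let $\mathcal Y$ be the space of matrices with $Y_{ij}=0$ whenever $\operatorname{dist}(i,j)\le K$. For $Y\in\mathcal Y$, a singular value decomposition of $\Sigma^{1/2}Y\Sigma^{1/2}$ gives a factorization $Y=\mathbf u\mathbf w^\top$ with

$$\|\Sigma^{1/2}\mathbf u\|_F^2=\|\Sigma^{1/2}\mathbf w\|_F^2=\|\Sigma^{1/2}Y\Sigma^{1/2}\|_* ,$$

where $\|\cdot\|_*$ is the nuclear norm. Applying $\Psi\le0$ to the rows of $\mathbf u$ and $\mathbf w$ gives $\mathbf e^\top Y\mathbf e\le c\|\Sigma^{1/2}Y\Sigma^{1/2}\|_*$.

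By the Hahn–Banach theorem there is a matrix $E$ with $\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_2\le c$ and $\mathbf e\mathbf e^\top-E\perp\mathcal Y$. Since $\mathcal Y$ is closed under transposition, we may take $E$ symmetric. Set

$$A=\Pi^{-1/2}(\mathbf e\mathbf e^\top-E)\Pi^{-1/2},\qquad v=\Pi^{-1/2}\mathbf e .$$

Then $A_{ij}=0$ for $\operatorname{dist}(i,j)>K$, and

$$(1-c)vv^\top-c\varrho^2I\preceq A\preceq(1+c)vv^\top+c\varrho^2I . \tag{13}$$

Also $0<v_i\le m^{-1/2}$, and $\|v\|^2\ge\frac12$ by Cauchy–Schwarz.

*Step 3: the hubs.* By (13), the largest eigenvalue $\lambda$ of $A$ is at least $13/32$. All other eigenvalues have modulus at most $c\varrho^2\le\lambda\varrho/2$. Let $\psi$ be a unit eigenvector for $\lambda$, and define

$$p_j=\psi_j^2,\qquad P_{jj'}=\frac{A_{jj'}\psi_{j'}}{\lambda\psi_j}\quad(\psi_j,\psi_{j'}\ne0).$$

Then $P\mathbf1=\mathbf1$ and $p^\top P=p^\top$. Entrywise multiplication by $\psi$ maps the $p$-centered vectors isometrically into $\psi^\perp$. So (P1) holds.

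The upper bound in (13) gives $\langle v,\psi\rangle^2\ge(\lambda-c)/(1+c)>\frac14$. Hence $\sum_j|\psi_j|\ge\sqrt m/2$. Let $U_0=\{j:p_j\ge1/(16m)\}$. Then

$$\sqrt{|U_0|}\ge\sum_{j\in U_0}|\psi_j|\ge\sqrt m/4,$$

so $|U_0|\ge m/16$.

*Step 4: the assignment.* Assign the agents one at a time, each to a nearest member of $U_0$ that has fewer than $32$ agents so far. At most $m/32$ members ever become full, so this is always possible. Property (P2) holds because $32\le512mp_j$ on $U_0$.

Let $U$ be the set of members that never become full. Then $|U|\ge m/32$, and $\operatorname{dist}(i,\pi(i))\le\operatorname{dist}(i,U)$ for all $i$. Since no plan of radius $K$ exists, (P3) fails. As $\Phi$ is increasing, $U$ is $K$-remote. ∎

### C.5 Proof of Lemma 5

Write $Q=Q_*(\epsilon)$.

*The diameter.* Start at $0$ and give every agent the function $\frac\mu2\|x\|^2$. Add a nonzero linear term at one end of a diameter. The agent at the other end holds only the zero vector before round $D$. Thus $Q\ge D$.

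*A separated system.* Let $\vartheta=\langle\bar u,\bar w\rangle\ge\frac1{32}$, $\sigma=\|\bar u+\bar w\|^2\le4$, and $\lambda=L/12$. For a scalar $\xi$ chosen below, define

$$f_i(x,y)=\frac\mu2\|(x,y)\|^2+\lambda\sum_n\Big[\frac12\|y_n\|^2-\langle y_n,\,x_nu_i+x_{n+1}w_i\rangle+\frac\sigma2x_n^2\Big]-\xi x_0 .$$

Here $x_0$ denotes the coordinate of index zero. The Hessian of $f_i$ has norm at most $\mu+\lambda(4+2M/L)\le M$. That of $f$ has norm at most $\mu+6\lambda\le L$.

The average over $i$ of the sum over $n$ equals

$$\frac12\sum_n\|y_n-x_n\bar u-x_{n+1}\bar w\|^2+\frac\vartheta2\sum_n(x_n-x_{n+1})^2 ,$$

so $f$ is $\mu$-strongly convex. Minimizing over $y$ leaves

$$\frac{\mu_1}2\|x\|^2+\frac{L_1}2\sum_n(x_n-x_{n+1})^2-\xi x_0,$$

where

$$\mu_1=\mu+\frac{\lambda\mu\sigma}{\lambda+\mu}\le5\mu,\qquad L_1=\frac{\lambda^2\vartheta}{\lambda+\mu}\ge\frac{\vartheta L}{84}.$$

Define $\beta>0$ by $2(\cosh\beta-1)=\mu_1/L_1$. Then $\chi$ satisfies the stationarity equation at every $n\ne0$, and we choose $\xi$ so that it does at $n=0$. We have $\beta^2\le\mu_1/L_1\lesssim1/\kappa$. By (8),

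$$f(0)-\min f\le\tfrac12(\mu_1+L_1\beta^2)\|\chi\|^2\le5\mu\|\chi\|^2 .$$

For $t=n(K+1)+s$ with $0\le s\le K$, let $E_{i,t}$ consist of the pairs whose blocks of index above $n$ vanish and for which

$$y_n\in\operatorname{span}\{u_j:\operatorname{dist}(i,j)\le s\}.$$

On this subspace, $\partial f_i/\partial x_{n+1}=-\lambda\langle y_n,w_i\rangle=0$. The gradient in $y_n$ is $(\mu+\lambda)y_n-\lambda x_nu_i$, which lies in the same span. All other gradient entries of index above $n$ vanish. The inclusions between neighbors follow from the triangle inequality, so the family is confining.

Since $\vartheta>0$, some pair of agents is at distance more than $K$. Thus $K+1\le D\le Q$. Apply Lemma 9 with $n_1=\lfloor Q/(K+1)\rfloor+1\le2Q/(K+1)$. This gives $Q\gtrsim(K+1)\sqrt\kappa\log\frac1\epsilon$.

*A remote set.* Let $\phi_i=\operatorname{dist}(i,U)$, $t_i=\lfloor\phi_i/K\rfloor$, and $\mathcal F=\{i:t_i\ge1\}$. The set $\mathcal F$ is nonempty and disjoint from $U$. Put $\lambda=L/128$ and

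$$\nu_i=\frac\lambda{|U|}\ \ (i\in U),\qquad \nu_i=\lambda\min\Big\{\frac M{Lm},\frac1{|\mathcal F|}\Big\}\ \ (i\in\mathcal F),\qquad \nu_i=0\ \text{ otherwise}.$$

Then

$$\nu_i\le\frac M{4m},\qquad \Lambda:=\sum_i\nu_i\le2\lambda,\qquad \sum_{i\in\mathcal F}\nu_i\Phi(t_i)\ge\frac\lambda2 . \tag{14}$$

For scalar sequences $x,y$, and a sequence $\xi$ chosen below, define

$$f_i(x,y)=\frac\mu2\|(x,y)\|^2+\frac{m\nu_i}2\sum_n(y_n-x_{n+\phi_i})^2-\langle\xi,x\rangle .$$

These functions are $\mu$-strongly convex. Their smoothness constants are at most $\mu+2m\nu_i\le M$, and that of $f$ is at most $\mu+2\Lambda\le L$.

Minimizing $f$ over $y$ leaves $\frac12\langle x,\mathcal Tx\rangle-\langle\xi,x\rangle$, where

$$(\mathcal Tx)_n=(\mu+\Lambda)x_n-\frac1{\mu+\Lambda}\sum_{i,j}\nu_i\nu_j\,x_{n+\phi_j-\phi_i}.$$

Let $\beta>0$ solve

$$\sum_{i,j}\nu_i\nu_j\cosh\big(\beta(\phi_i-\phi_j)\big)=(\mu+\Lambda)^2 . \tag{15}$$

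A solution exists because the left side increases from $\Lambda^2$ to infinity. Set $\xi=\mathcal T\chi$. Then the minimizer has $x=\chi$, and (15) gives $\xi_n=0$ for $n\ge D$.

By (8), $\sum_n\chi_n\chi_{n+k}\ge(2-\cosh\beta k)\|\chi\|^2$. Together with (15), this gives

$$f(0)-\min f=\tfrac12\langle\chi,\mathcal T\chi\rangle\le\frac{(\mu+\Lambda)^2-\Lambda^2}{\mu+\Lambda}\|\chi\|^2\le2\mu\|\chi\|^2 .$$

To bound $\beta$, subtract $\Lambda^2$ from (15) and keep only the pairs with one index in $U$ and the other in $\mathcal F$. Since $\mu\le64\lambda$,

$$\sum_{i\in\mathcal F}\nu_i\big(\cosh(\beta Kt_i)-1\big)\le\frac{\mu(\mu+2\Lambda)}{2\lambda}\le34\mu .$$

For $s\ge0$ we have $\cosh s-1=8\sinh^2(s/4)\cosh^2(s/4)\ge s^2e^{s/2}/8$. If $\beta K\ge2/\sqrt\kappa$, then (14) yields $\beta^2K^2\lambda/16\le34\mu$. So in all cases $\beta\le300/(K\sqrt\kappa)$.

Finally, let $E_{i,t}$ consist of the pairs with $x_n=0$ for $n\ge D+t$ and $y_n=0$ for $n+\phi_i\ge D+t$. The function $f_i$ couples $y_n$ only with $x_{n+\phi_i}$, and $\phi$ changes by at most one along an edge. Hence this family is confining. Lemma 9 with $n_1=D+Q\le2Q$ gives $Q\gtrsim K\sqrt\kappa\log\frac1\epsilon$, and $K\ge(K+1)/2$ completes the proof. ∎
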